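# The Running Time of the Best-So-Far MAX-MIN Ant System on the *n*-bit Trap Problem, up to a Factor 1+O(1/*n*) for All Parameter Values

Claude

*Autonomous unpublished manuscript*

Abstract—**The *n*-bit trap is the standard first-order deceptive problem of ant colony optimization (ACO). Chen, Sun and Wang stated that the MAX-MIN Ant System (MMAS) with *m* ants solves it in time $O(n^2m\log n)$. We show that this bound fails when the fittest solution is reinforced, and we replace it by sharp results. For standard MMAS with best-so-far reinforcement and no restarts, we determine every tail probability of the running time up to a factor $1+O(1/n)$, uniformly in the number of ants, the evaporation rate and the pheromone bounds. Up to this factor, the trap is the hardest problem for every such parameter setting. For iteration-best reinforcement, we prove that no monotone bitwise pheromone rule without a bias toward the optimum beats uniform random search. Finally, a modified colony that follows decreases of fitness solves the trap in expected time $O(n^2\log n+nm)$.**

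Index Terms—**ant colony optimization, deceptive problems, *n*-bit trap problem, runtime analysis**

## I. INTRODUCTION

Ant colony optimization [1] builds solutions at random and uses pheromone to favor the components of good ones. One of its most widely used versions is the MAX-MIN Ant System [2], which keeps the pheromone between two bounds.

The first theoretical results on ACO concerned convergence [3, 4]. Running times came later, starting with work such as that of Neumann and Witt [5]. Gutjahr and Sebastiani [6] and Neumann, Sudholt and Witt [7] analyzed best-so-far reinforcement on unimodal functions and plateaus. Kötzing, Neumann, Sudholt and Wagner [8] treated linear functions.

Less is known about the deceptive problems introduced by Blum and Dorigo [9]. The (1+1) evolutionary algorithm needs $\Theta(n^n)$ expected steps on the trap [10]. That algorithm is the special case of MMAS with one ant, evaporation rate 1 and pheromone bound $1/n$. He, Chen and Yao [11] showed that suitably defined deceptive functions are the hardest ones for elitist (1+1) algorithms. For the compact genetic algorithm on jump functions, Doerr [12] proved a lower bound that is exponential in the jump size and holds for every population size.

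Chen, Sun and Wang [13] studied MMAS on the trap itself. Their Theorem 3 states a bound of $O(n\log n)$ iterations, and hence time $O(n^2m\log n)$. They also assert, without proof, that the time needed on a deceptive problem bounds the time needed on any problem. However, their analysis treats the solution with the most zeros as the global best. Until the optimum is found, this is the *least* fit solution seen. The running time of MMAS guided by fitness is therefore not settled in [13].

This paper proves the following results.

- **Best-so-far reinforcement.** Our main result, Theorem 2, gives every tail probability of the running time of standard MMAS without restarts, up to a factor $1+O(1/n)$. The parameters are constant during a run but may depend arbitrarily on $n$. The error term is optimal. Up to this factor, the theorem also proves the worst-case assertion of [13] for this algorithm and the trap.
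- **Iteration-best reinforcement.** Every fair monotone colony (Definition 1) is stochastically no faster than random search, on the trap and on its monotone generalizations (Theorem 1).
- **The pheromone rule of [13].** With constant $b$ and $c$, best-so-far reinforcement and $m=o(2^n)$, the expected number of iterations is $(1+o(1))e^{2+c/b}(bn/c)^n/m$ (Theorem 3). With a different choice of the reinforced solution, the same pheromone rule takes time $O(n^2\log n+nm)$ (Theorem 4).

Section II defines the problem and the algorithms. Sections III and IV treat iteration-best and best-so-far reinforcement. Section V returns to the setting of [13], and Section VI concludes.

## II. THE TRAP PROBLEM AND THE ANT SYSTEMS

Let $h(s)$ be the number of ones in $s\in\{0,1\}^n$, and write $\mathbf 0$ and $\mathbf 1$ for the constant strings. The $n$-bit trap problem is to maximize

$$f(s)=\begin{cases}h(s),&s\ne\mathbf 0,\\ n+1,&s=\mathbf 0.\end{cases}\tag{1}$$

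In iteration $t=0,1,\dots$, each of $m$ ants builds a string. It sets bit $j$ to 0 with probability $q_j(t)$, independently of the other bits and ants. A string $x(t)$, which we call the *guide*, is then reinforced. Let $T$ be the number of iterations up to and including the first one that produces an optimum. An iteration takes time $O(nm)$.

In **standard MMAS** [7, 8], the evaporation rate is $\rho\in(0,1]$ and the pheromone bounds are $a$ and $1-a$, where $a\in(0,1/2]$. The update is

$$q_j(0)=\tfrac12,\qquad q_j(t+1)=\big[(1-\rho)q_j(t)+\rho(1-x_j(t))\big],\tag{2}$$

where $[y]=\min\{1-a,\max\{a,y\}\}$.

The **rule of [13]** has constants $0<b<1$ and $c>0$. It starts from $\tau_j^0(0)=\tau_j^1(0)=bn$ and uses

$$\tau_j^k(t+1)=\max\Big\{\frac cn\tau_j^k(t)+bn\,1_{\{x_j(t)=k\}},\ \frac{cn}{n-c}\Big\},\qquad q_j=\frac{\xi\tau_j^0}{\xi\tau_j^0+\tau_j^1}.\tag{3}$$

Its heuristic factor is $\xi=\frac{n-1}{n+1}+2^{2-n}$. For this rule we assume $n>\max\{3,c\}$, so that $\xi<1$.

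Under *iteration-best* reinforcement, $x(t)$ is a fittest ant of iteration $t$, with ties broken uniformly at random. Under *best-so-far* reinforcement, $x(t)$ is a fittest string among $x(t-1)$ and the ants of iteration $t$. In this case ties may be broken by any rule that depends on the run so far.

## III. ITERATION-BEST ACO ON TRAP PROBLEMS

**Definition 1 (fair monotone colony)** Fix $1\le\mu\le m$. In each iteration the $\mu$ fittest ants are selected, with ties broken uniformly at random. Let $k_{s,j}$ be the number of ants selected in iteration $s$ that have a 1 at bit $j$. The colony is *fair and monotone* if

$$q_j(t)=Q_{t,j}(k_{0,j},\dots,k_{t-1,j}),$$

where each $Q_{t,j}$ is non-increasing in every argument and

$$Q_{t,j}(k_0,\dots,k_{t-1})+Q_{t,j}(\mu-k_0,\dots,\mu-k_{t-1})\le1.\tag{4}$$

Under iteration-best reinforcement, rules (2) and (3) satisfy the definition with $\mu=1$. Indeed, both updates are monotone, complementing the history exchanges the two pheromones of a bit, and $\xi<1$. The definition also allows predetermined schedules of evaporation rates, symmetric bounds and restarts.

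We order strings coordinatewise and use the following classical inequality.

**Lemma 1 (Harris [14])** If $\varphi$ and $\psi$ are bounded non-decreasing functions of finitely many independent real random variables, then $E[\varphi\psi]\ge E[\varphi]E[\psi]$.

Doerr and Zheng [15] compared a single bit that prefers the value 1 with a neutral bit. We make a comparison of this kind for all bits and all iterations jointly.

**Theorem 1** Let $A\subseteq\{0,1\}^n$ be nonempty and closed downward, and let the fitness be non-decreasing on the complement of $A$. Number the ants of a fair monotone colony consecutively, and let $N_A$ be the number of the first ant that lies in $A$. Then for every $N\ge1$,

$$P(N_A>N)\ge(1-|A|2^{-n})^N.$$

Uniform random search attains equality.

Proof: Suppose the first $N$ ants occupy iterations $0,\dots,L$, with $m_t$ of them in iteration $t$. Let $H_t$ be the list of ants selected before iteration $t$. Let $v_t(H_t)$ be the probability that an ant of iteration $t$ avoids $A$. This is a non-decreasing function of $H_t$.

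Define a *blind colony* with the same functions $Q_{t,j}$, which builds $\mu$ ants per iteration and selects all of them. Its $i$th ant has a 1 at bit $j$ when $\omega_{t,i,j}>q_j(t)$, where the $\omega_{t,i,j}$ are independent and uniform on $[0,1]$. By induction, all its bits are non-decreasing in these variables and in any prescribed initial history. Hence

$$V_t(H)=E_{\rm blind}\Big[\prod_{s=t}^{L}v_s(H_s)^{m_s}\ \Big|\ H_t=H\Big]$$

is non-decreasing in $H$.

Let $U_t(H)$ be the probability that the real colony, started in iteration $t$ with history $H$, avoids $A$ up to ant $N$. We show $U_t\ge V_t$ by backward induction. For $t=L$ the two are equal.

For $t<L$, let $X$ consist of the first $\mu$ ants of iteration $t$, and put

$$g(X)=\binom m\mu P(\text{all $m$ ants avoid $A$ and the first $\mu$ are selected}\mid X).$$

Realize the tie-breaking by independent random labels. Raising a bit of a selected ant outside $A$ keeps that ant outside $A$ and keeps it selected. So $g$ is non-decreasing. The ants are exchangeable, so $E[g(X)]=v_t(H)^m$ and

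$$U_t(H)=E[g(X)U_{t+1}(H,X)]\ge E[g(X)V_{t+1}(H,X)].$$

By Lemma 1, the last expression is at least $v_t(H)^mE[V_{t+1}(H,X)]=V_t(H)$. This completes the induction.

Now apply Lemma 1 to the variables $\omega$, and then Jensen's inequality:

$$P(N_A>N)\ge V_0\ge\prod_{t=0}^L\big(E_{\rm blind}\,v_t(H_t)\big)^{m_t}.$$

It remains to show that a blind ant avoids $A$ with probability at least $1-|A|2^{-n}$. Its bits are independent, because the positions of the blind colony evolve independently. So it suffices to show that each bit is 0 with probability at most $1/2$.

The bitwise complement of the blind colony is distributed as a blind colony with the functions

$$Q^*_{t,j}(k_0,\dots,k_{t-1})=1-Q_{t,j}(\mu-k_0,\dots,\mu-k_{t-1}).$$

By (4), $Q^*\ge Q$. Drive the $Q$-colony and the $Q^*$-colony by the same variables $\omega$. By induction, each bit $y$ of the first is at least the corresponding bit $y^*$ of the second. Thus $P(y=0)\le P(y^*=0)=P(y=1)$. Q.E.D.

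For the trap, take $A=\{\mathbf 0\}$. The least expected number of ants over all fair monotone colonies is then exactly $2^n$. The same holds if $h$ in (1) is replaced by any non-decreasing function and $\mathbf 0$ remains the unique optimum.

## IV. RUNTIME ESTIMATION FOR BEST-SO-FAR MMAS

This section concerns rule (2) with best-so-far reinforcement. Define

$$\ell_t=\max\Big\{a,\frac{(1-\rho)^t}2\Big\},\qquad G(t)=\prod_{s=0}^{t-1}(1-\ell_s^n)^m.\tag{5}$$

By induction, $\ell_t\le q_j(t)\le1-\ell_t$. So an ant of iteration $t$ builds any given string with probability at least $\ell_t^n$. For **every** fitness function this gives the worst-case estimate familiar from convergence proofs,

$$P(T>t)\le G(t).\tag{6}$$

We will show that the trap attains (6) up to a factor $1-O(1/n)$. For $a=1/2$ there is equality, so we assume $a<1/2$. All implied constants in this section are absolute, and $n$ is larger than an absolute constant.

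Let $\tilde P$ and $\tilde E$ refer to the process on the trap in which each ant is drawn conditionally on being different from $\mathbf 0$. This conditioning multiplies the probabilities of all nonzero strings by a common factor of at least 1. Let $d_t$ be the number of zeros of $x(t)$. Under $\tilde P$ it is non-increasing. Put

$$\pi_t=\prod_jq_j(t),\qquad D=m\sum_{t\ge0}(\pi_t-\ell_t^n).$$

Thus $D$ is the total amount by which the chances of building $\mathbf 0$ exceed their least possible values.

**Lemma 2** For every event $\mathcal E$ and every $t$,

$$P(T>t)\ge G(t)\big(\tilde P(\mathcal E)-2\tilde E[1_{\mathcal E}D]\big).$$

Proof: Summing over the histories that avoid $\mathbf 0$ gives $P(T>t)=\tilde E\prod_{s<t}(1-\pi_s)^m$. Each ratio $(1-\pi_s)/(1-\ell_s^n)$ lies in $[0,1]$ and is at least $1-2(\pi_s-\ell_s^n)$. Hence the product is at least $G(t)\max\{0,1-2D\}$. Q.E.D.

To estimate $D$, we first track the distance of the pheromone from $\ell_t$. Put

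$$\varepsilon_t=1-2\ell_t,\qquad z_j(t)=q_j(t)-\ell_t\in[0,\varepsilon_t],\qquad Z(t)=\sum_jz_j(t).$$

The inequality of arithmetic and geometric means gives

$$\pi_t\le\bar q_t^{\,n},\qquad\text{where }\ \bar q_t=\ell_t+Z(t)/n.\tag{7}$$

Pheromone sums were used in [8] to obtain upper bounds on running times. Here we need estimates that remain accurate when $\varepsilon_t$ is small.

**Lemma 3** Under $\tilde P$, every run has the following properties.

(a) If $d_r\le d$, then $Z(t)\le\min\{d,2d\varepsilon_t\}+n\rho r$ for all $t\ge0$.

(b) For every $u\le\infty$,

$$\sum_{t<u}Z(t)e^{-n\varepsilon_t/4}\le\frac7n\sum_{t<u}d_t.$$

Proof: The map $[\,\cdot\,]$ is non-decreasing and 1-Lipschitz, and $\ell_{t+1}=[(1-\rho)\ell_t]$. Hence

$$Z(t+1)\le(1-\rho)Z(t)+\rho d_t.\tag{8}$$

We need a second recursion. Where the guide has a 1, the update sends $z=z_j(t)$ to

$$\phi(z)=\max\{a,(1-\rho)(\ell_t+z)\}-\ell_{t+1}.$$

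This function is convex, non-decreasing and 1-Lipschitz, and $\phi(0)=0$. Put $\gamma_0=0$ and $\gamma_t=\phi(\varepsilon_t)/\varepsilon_t\in[0,1]$ for $t\ge1$. By convexity, $\phi(z)\le\gamma_tz$.

Let $\eta_t=\varepsilon_{t+1}-\gamma_t\varepsilon_t$, and note that $\eta_t\ge(1-\gamma_t)\varepsilon_t$. Where the guide has a 0, by symmetry the update sends $z$ to

$$\varepsilon_{t+1}-\phi(\varepsilon_t-z)\le\eta_t+z\le\gamma_tz+2\eta_t.$$

Summing over the bits gives

$$Z(t+1)\le\gamma_tZ(t)+2\eta_td_t.\tag{9}$$

(a) For $t\le r$ we have $Z(t)\le n\varepsilon_t\le n\rho r$. For $t\ge r$, (8) and (9) give

$$Z(t+1)-d\le(1-\rho)(Z(t)-d),\qquad Z(t+1)-2d\varepsilon_{t+1}\le\gamma_t(Z(t)-2d\varepsilon_t).$$

The claim follows by induction.

(b) Let $t_0$ be the first $t$ with $\ell_t=a$, and put $y_k=1-(1-\rho)^k$. By (8),

$$Z(t)\le\sum_{s<t}(y_{t-s}-y_{t-s-1})d_s.$$

For $s<t<t_0$ we have $\varepsilon_t=y_t\ge y_{t-s}$. So in the terms with $t<t_0$, the total coefficient of $d_s$ is at most

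$$\sum_{k\ge1}(y_k-y_{k-1})e^{-ny_k/4}\le\int_0^1e^{-ny/4}\,dy\le\frac4n.$$

Now suppose $u>t_0$. For $t\ge t_0$, the quantities $\varepsilon_t$, $\gamma_t$ and $\eta_t$ are constant, with

$$\varepsilon=1-2a,\qquad1-\gamma=\min\Big\{1,\frac{\rho(1-a)}\varepsilon\Big\}\ge\frac{\min\{\rho,\varepsilon\}}{2\varepsilon},\qquad\eta=(1-\gamma)\varepsilon.$$

A bit at which no guide has had a zero satisfies $z_j=0$, and every bit satisfies $z_j\le\varepsilon$. Together with (8), this gives $Z(t_0)\le\min\{\rho,\varepsilon\}\sum_{s<t_0}d_s$. Hence by (9),

$$\sum_{t_0\le t<u}Z(t)\le\frac{Z(t_0)}{1-\gamma}+2\varepsilon\sum_{t_0\le t<u}d_t\le2\varepsilon\sum_{t<u}d_t.$$

Finally, $2\varepsilon e^{-n\varepsilon/4}\le8/(en)<3/n$. Q.E.D.

Put $M=m/\rho$. Call iteration $t$ *early* if $\ell_t\ge1/200$, and *late* otherwise. The early iterations form an initial segment. Split $D=D_{\rm early}+D_{\rm late}$ accordingly.

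The next lemma uses the freezing argument of [6, 7]. It counts changes of the guide by the one-bit map from the proof of Theorem 2 in [8].

**Lemma 4** Let $B\ge5^{-n}$, and let $\mathcal E$ be an event on which $d_0\le0.51n$.

(a) If $\pi_t\le B$ on $\mathcal E$ for all early $t$, then $\tilde E[1_{\mathcal E}D_{\rm early}]=O(1/n+n^2MB)$.

(b) If $\pi_t\le B$ on $\mathcal E$ for all late $t$, then $\tilde E[1_{\mathcal E}D_{\rm late}]=O(1/n+n^2M^2B)$.

Proof: Iteration 0 contributes nothing to $D$. A *stage* is a maximal run of iterations $t\ge1$ with the same guide $x=x(t-1)$. Call the $k$th iteration of a stage *frozen* if $(1-\rho)^k\le a$. We bound the number of stages, and then the contributions of unfrozen and frozen iterations.

*Number of stages.* Fix an iteration $t\ge1$. Let $p$ be a lower bound for $1-q_j(t)$ on the ones of $x$. Since $x$ has just been reinforced, we may take $p=\rho/2$. In early iterations we may take $p=1/200$. Let $\beta$ be the probability that an ant is fitter than $x$.

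A string $y\ne x$ with $h(y)=h(x)$ has a zero at some position where $x$ has a one. Setting the first such bit to 1 gives a fitter string, whose probability is at least $p$ times that of $y$. Each string arises in this way from at most $n$ strings $y$. So an ant is such a $y$ with probability at most $n\beta/p$.

The guide therefore changes without improving with probability at most $(n/p)\,m\beta(1-\beta)^{m-1}$. This is at most $n/p$ times the probability that it improves. There are at most $n$ improvements. Summing over iterations, the expected number of stages that meet early iterations is $O(n^2)$. The expected number of all stages is $O(n^2/\rho)=O(n^2M)$.

*Unfrozen iterations.* If the $k$th iteration of a stage is unfrozen, then $q_j\le(1-\rho)^k$ on the ones of $x$. On $\mathcal E$ there are at least $0.49n$ such bits. So in either part of the lemma, the unfrozen iterations of one stage contribute at most

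$$m\sum_{k\ge1}\min\{B,e^{-0.49\rho nk}\}\le\frac{4mB}\rho+\frac{me^{-1.96n}}{1-e^{-0.49\rho n}}=O(MB).$$

Multiplying by the number of stages gives the second terms in (a) and (b).

*Frozen iterations.* In a frozen iteration, $\ell_t=a$ and each bit differs from $x$ with probability exactly $a$. Suppose $x$ has $d$ zeros and $h=n-d$ ones, and put $R=(1-a)/a\ge1$. Then $\pi_t$ equals $w_d=a^h(1-a)^d$, and

$$\pi_t-\ell_t^n=w_d(1-R^{-d}).$$

This vanishes for $d=0$. On $\mathcal E$, only values with $1\le d\le0.51n$ and $w_d\le B$ contribute.

An ant improves on $x$ if it changes exactly $i$ ones and $i+1$ zeros. Hence its probability $\beta_d$ of improving satisfies

$$\beta_d\ge w_d\binom hi\binom d{i+1}R^{h-2i-1}\qquad\text{for every }i\ge0.\tag{10}$$

The expected number of frozen iterations with $d$ zeros is at most $1/(1-(1-\beta_d)^m)\le1+1/(m\beta_d)$. Their expected contribution is thus at most

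$$mB+(1-R^{-d})\,w_d/\beta_d.$$

We bound the second term by (10).

- For $d=1$, taking $i=0$ gives at most $(1-R^{-1})R^{2-n}\le1/(n-1)$.
- For $d=2$, taking $i=1$ gives at most $1/h$.
- For $d\ge3$, taking $i=2$ gives at most $1/\binom h2$.

Since $h\ge0.49n$, the sum over $d$ is $O(nmB+1/n)$. Q.E.D.

**Theorem 2** There is an absolute constant $C$ with the following property. For all $n,m\ge1$, $\rho\in(0,1]$, $a\in(0,1/2]$ and $t\ge0$, standard MMAS with best-so-far reinforcement on the $n$-bit trap satisfies

$$\Big(1-\frac Cn\Big)G(t)\le P(T>t)\le G(t).$$

Proof: The upper bound is (6). Small $n$ are covered by enlarging $C$. By Lemma 2, it suffices to find an event $\mathcal E$ with

$$\tilde P(\mathcal E)=1-O(1/n),\qquad\tilde E[1_{\mathcal E}D]=O(1/n).$$

By a Chernoff bound for the first ant, the event $\mathcal E_0=\{d_0\le0.51n\}$ has probability $1-e^{-\Omega(n)}$. We distinguish three ranges of $M$.

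*Case 1: $M\le2^{n/4}$.* Take $\mathcal E=\mathcal E_0$, and write $p_j=1-q_j$. Rule (2) gives

$$p_j(t+1)\ge(1-\rho)p_j(t)+\rho(1-a)x_j(t),$$

because the right side exceeds neither $1-a$ nor the value before truncation. On $\mathcal E$, the mean of the $p_j(t)$ is therefore always at least $\max\{a,0.49(1-a)\}>0.3$. By (7), both parts of Lemma 4 apply with $B=0.7^n$. The quantity $M^2B\le(0.7\sqrt2)^n$ is exponentially small, which settles this case.

In the other two cases the guide improves before the pheromone has moved appreciably. Let $K>0$, $r=\lfloor K/m\rfloor$ and $\delta=K/M$, so that $\rho r\le\delta$. Suppose $n\delta\le1/2$. Iterations $0,\dots,r$ contain at least $K$ ants. Each of them builds any given nonzero string with probability at least $2^{-n}(1-\delta)^n\ge2^{-n-1}$. So for $d<n$,

$$\tilde P(d_r>d)\le\exp\Big(-K\binom nd2^{-n-1}\Big).\tag{11}$$

*Case 2: $2^{n/4}<M\le2^n/n^3$.* Take $K=2^{0.22n}$ and $d=\lfloor0.24n\rfloor$, so that $\delta\le2^{-0.03n}$. The binary entropy of $0.24$ exceeds $0.79$, so $\binom nd\ge2^{0.79n}$. By (11), the event $\mathcal E=\mathcal E_0\cap\{d_r\le d\}$ has probability $1-e^{-\Omega(n)}$.

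On $\mathcal E$, Lemma 3(a) gives $\bar q_t\le\ell_t+0.48\varepsilon_t+\delta\le\frac12+\delta$. Thus Lemma 4(a) applies with $B=2^{1-n}$, and $n^2MB\le2/n$.

For late $t$, Lemma 3(a) gives $\bar q_t\le0.005+0.24+\delta\le0.246$. Thus Lemma 4(b) applies with $B=0.246^n$, and $M^2B\le0.984^n$.

*Case 3: $M>2^n/n^3$.* Take $K=2^n/n^5$ and $d=7$, so that $\delta\le n^{-2}$. By (11), the event $\mathcal E=\mathcal E_0\cap\{d_r\le7\}$ has probability $1-e^{-\Omega(n)}$. On $\mathcal E$, Lemma 3(a) gives

$$Z(t)\le14\varepsilon_t+1/n\qquad\text{for all }t.\tag{12}$$

Hence $\bar q_t\le\frac12(1-\varepsilon_t/2+2/n^2)$. By (7) and the mean value theorem,

$$\pi_t-\ell_t^n\le Z(t)\,\bar q_t^{\,n-1}\le2^{2-n}Z(t)e^{-n\varepsilon_t/4}.$$

Lemma 3(b) now shows that on $\mathcal E$, for every $u\le\infty$,

$$m\sum_{t<u}(\pi_t-\ell_t^n)\le\frac{28}{n2^n}\,m\sum_{t<u}d_t.\tag{13}$$

Let $t_1\le\infty$ be the number of early iterations. For $t<t_1$ we have $p_j(t)=1-\ell_t-z_j(t)\ge1/200$, and so $\ln p_j(t)\ge\ln(1-\ell_t)-200z_j(t)$. Using (12) and $\ln(1+\varepsilon_t)\ge\varepsilon_t/2$, we obtain on $\mathcal E$

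$$\prod_jp_j(t)\ge2^{-n}\exp\Big(\frac{n\varepsilon_t}2-2800\varepsilon_t-\frac{200}n\Big)\ge2^{-n-1}.$$

Let $Y$ count the ants that precede the first copy of $\mathbf 1$ and belong to iterations with $\prod_jp_j(t)\ge2^{-n-1}$. Comparison with a geometric variable gives $\tilde E[Y]\le2^{n+1}$. On $\mathcal E$, all ants of early iterations with $d_t>0$ are counted by $Y$. The iterations $t<r$ contain at most $K$ ants, and $d_t\le7$ afterwards. So on $\mathcal E$,

$$m\sum_{t<t_1}d_t\le nK+7Y.\tag{14}$$

Together, (13) and (14) give $\tilde E[1_{\mathcal E}D_{\rm early}]=O(1/n)$.

It remains to treat the late iterations, so assume $t_1<\infty$. If $M\le n2^n$, then (12) lets us apply Lemma 4(b) with $B=0.246^n$, and $n^2M^2B\le n^4\,0.984^n$.

If $M>n2^n$, note that $(1-\rho)^{t_1}<1/100$. This implies $\rho t_1>0.99$, and so $mt_1>0.99\,n2^n$. By Markov's inequality, $Y<mt_1$ with probability $1-O(1/n)$. Add this condition to $\mathcal E$. Then $d_t=0$ for all $t\ge t_1-1$, so (13) with $u=\infty$ and (14) give $\tilde E[1_{\mathcal E}D]=O(1/n)$. Q.E.D.

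The order of the error term cannot be improved. Take $\rho=1$, $m=2^n$ and $a=\frac12-\frac1n$. With $\tilde P$-probability tending to $1/e$, iteration 0 misses $\mathbf 1$. In that case $m(\pi_1-\ell_1^n)\ge(1-2/n)^n\cdot4/n$. Hence $P(T>2)\le(1-\Omega(1/n))G(2)$.

**Corollary 1** In the setting of Theorem 2, let $n>C$.

(a) $E[T]=(1-O(1/n))\sum_{t\ge0}G(t)$. In particular, $mE[T]\ge(1-C/n)2^n$ for all parameter values.

(b) Let $T'$ be the running time on any other fitness function with the same parameters. Then $P(T'>t)\le(1-C/n)^{-1}P(T>t)$ for all $t$.

(c) With $\Lambda=m2^{-n}/(1-(1-\rho)^n)$,

$$(1-\Lambda-C/n)\,a^{-n}\le mE[T]\le(1+\Lambda)\,a^{-n}.$$

Proof: For (a), sum Theorem 2 over $t$ and use $G(t)\ge(1-2^{-n})^{mt}$. Part (b) follows from Theorem 2 and (6). For (c), definition (5) gives

$$(1-\Lambda)(1-a^n)^{mt}\le G(t)\le(1-a^n)^{mt}.$$

The sum $m\sum_t(1-a^n)^{mt}$ lies between $a^{-n}$ and $a^{-n}+m$, and $m\le\Lambda a^{-n}$. Q.E.D.

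For the usual bound $a=1/n$, the expected number of ants is therefore $(1+o(1))n^n$ whenever $m/\rho=o(2^n)$.

## V. THE SETTING OF CHEN, SUN AND WANG

We now use rule (3), with $b$ and $c$ fixed and $n$ large. Under iteration-best reinforcement, Theorem 1 already gives $E[T]\ge2^n/m$.

Put $\tau_{\min}=cn/(n-c)$ and $\tau_{\max}=bn^2/(n-c)$. All pheromones stay in $[\tau_{\min},\tau_{\max}]$, and $(c/n)\tau_{\max}<\tau_{\min}$. After any update, a component outside the guide therefore has pheromone exactly $\tau_{\min}$, while a component of the guide has at least $bn$. So there are constants $\kappa_1,\kappa_2>0$ such that, in every iteration $t\ge1$ and given the past,

$$\frac{\kappa_1}n\le P(\text{an ant differs from }x(t-1)\text{ at bit }j)\le\frac{\kappa_2}n.\tag{15}$$

**Theorem 3** Under rule (3) with best-so-far reinforcement and $m=o(2^n)$, the $n$-bit trap requires

$$E[T]=(1+o(1))\,\frac{e^{2+c/b}}m\Big(\frac{bn}c\Big)^n.$$

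Proof: We always have $q_j(t)\ge q_*$, where $q_*=c\xi/(c\xi+bn)$. Hence $E[T]\le1+q_*^{-n}/m$.

For the lower bound, iteration 0 misses $\mathbf 0$ and yields a guide with at least $n/3$ ones with probability $1-o(1)$. By (15), the next $n^3+n$ iterations then produce $\mathbf 0$ with probability at most $m(n^3+n)(\kappa_2/n)^{n/3}=o(1)$.

Until the guide is $\mathbf 1$ or $\mathbf 0$, each iteration improves it with probability $\Omega(1/n)$. By Markov's inequality, it therefore becomes $\mathbf 1$ within $n^3$ iterations with probability $1-o(1)$. After $n$ further iterations, $\tau_j^1\ge(1-(c/n)^n)\tau_{\max}$ and $\tau_j^0=\tau_{\min}$ for all $j$. From then on, each ant builds $\mathbf 0$ with probability at most $(1+o(1))q_*^n$. Thus $E[T]\ge(1-o(1))q_*^{-n}/m$.

Finally, $q_*^{-n}=(bn/c)^n\,\xi^{-n}\,(1+c\xi/(bn))^n$. The last two factors tend to $e^2$ and $e^{c/b}$. Q.E.D.

A polynomial bound thus requires a different guide. Reversed selection is implicit in the analysis of [13], and it is used explicitly for hyper-heuristics by Bendahi, Doerr, Fradin and Lutzeyer [16]. An elementary version that pools the findings of all ants beats the bound stated in [13].

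**Definition 2 (descending guide)** The guide $x(0)$ is the first ant. For $t\ge1$, the guide $x(t)$ is obtained from $x(t-1)$ by flipping every bit $j$ for which some ant of iteration $t$ differs from $x(t-1)$ only at $j$ and is less fit. Each guide is also evaluated as a solution.

**Theorem 4** Suppose the fitness is strictly increasing on the nonzero strings and is maximal at $\mathbf 0$, as in (1). Under rule (3) with the descending guide,

$$E[T]=O\Big(1+\frac{n\log n}m\Big).$$

On the trap, the expected total time is $O(n^2\log n+nm)$.

Proof: Until the optimum appears, a one-bit change lowers the fitness exactly when it turns a 1 into a 0. So the guide never loses a zero.

By (15), there is a constant $\kappa>0$ such that each ant differs from the guide at bit $j$ alone with probability at least $\kappa/n$. If such an ant appears while bit $j$ of the guide is 1, then either that bit is cleared or the ant is optimal. A union bound over $j$ gives

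$$P(T>t+1)\le\min\{1,\ ne^{-\kappa mt/n}\}.$$

Summing over $t$ gives the first claim. Multiplying by the cost $O(nm)$ of an iteration gives the second. Q.E.D.

## VI. CONCLUSIONS

For standard best-so-far MMAS without restarts, the tail probabilities of the running time on the $n$-bit trap are given by the product (5), with relative error $O(1/n)$ for all parameter values. Within the same error, no fitness function is harder. Fair monotone colonies cannot beat random search on the trap.

The bound $O(n^2m\log n)$ of [13] therefore holds under neither of the two usual reinforcement rules. With the descending guide, which changes the algorithm, it improves to $O(n^2\log n+nm)$. Our analysis does not cover deposits whose size depends on the fitness, or schedules that mix iteration-best and best-so-far reinforcement.

## REFERENCES

[1] M. Dorigo, T. Stützle, *Ant Colony Optimization*, MIT Press (2004).

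[2] T. Stützle, H. H. Hoos, MAX-MIN Ant System, *Future Generation Computer Systems* 16 (2000) 889–914.

[3] W. J. Gutjahr, A graph-based ant system and its convergence, *Future Generation Computer Systems* 16 (2000) 873–888.

[4] T. Stützle, M. Dorigo, A short convergence proof for a class of ant colony optimization algorithms, *IEEE Transactions on Evolutionary Computation* 6 (2002) 358–365.

[5] F. Neumann, C. Witt, Runtime analysis of a simple ant colony optimization algorithm, *Proceedings of ISAAC 2006*, LNCS 4288, 618–627.

[6] W. J. Gutjahr, G. Sebastiani, Runtime analysis of ant colony optimization with best-so-far reinforcement, *Methodology and Computing in Applied Probability* 10 (2008) 409–433.

[7] F. Neumann, D. Sudholt, C. Witt, Analysis of different MMAS ACO algorithms on unimodal functions and plateaus, *Swarm Intelligence* 3 (2009) 35–68.

[8] T. Kötzing, F. Neumann, D. Sudholt, M. Wagner, Simple Max-Min Ant Systems and the optimization of linear pseudo-Boolean functions, *Proceedings of FOGA 2011*, 209–218; arXiv:1007.4707.

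[9] C. Blum, M. Dorigo, Deception in ant colony optimization, *Proceedings of ANTS 2004*, LNCS 3172.

[10] S. Droste, T. Jansen, I. Wegener, On the analysis of the (1+1) evolutionary algorithm, *Theoretical Computer Science* 276 (2002) 51–81.

[11] J. He, T. Chen, X. Yao, On the easiest and hardest fitness functions, arXiv:1203.6286.

[12] B. Doerr, The runtime of the compact genetic algorithm on jump functions, arXiv:1908.06527.

[13] L. Chen, H.-Y. Sun, S. Wang, First order deceptive problem of ACO and its performance analysis, *Journal of Networks* 4(10) (2009) 993–1000.

[14] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society* 56 (1960) 13–20.

[15] B. Doerr, W. Zheng, Sharp bounds for genetic drift in EDAs, arXiv:1910.14389.

[16] A. Bendahi, B. Doerr, A. Fradin, J. F. Lutzeyer, Speeding up hyper-heuristics with Markov-chain operator selection and the only-worsening acceptance operator, arXiv:2506.01107.
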